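# MODIFIED LAGRANGIAN DUALITY AND THE NUMBER OF FUNCTIONS IN A MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Lagrangian dual of a convex minimax problem depends on how its objective $g$ is written as a supremum. We ask how bad this dual can be when $g$ is fixed and at most $m$ lower semicontinuous convex functions are used. For $g$ finite and continuous at some point of a locally convex space, we compute the infimum $\delta_m(g)$ of the dual values for every $m$, and we decide when all these representations have the inf-max property. Unless the cone generated by $\operatorname{dom}g^*$ is a linear subspace, in which case there is no gap, each additional function allows exactly one more step of a derivation on the tangents of $g$. In a separable infinite-dimensional Hilbert space, every non-increasing real sequence occurs as $(\delta_m(g))$. In $\mathbb R^n$ the sequence is constant from $m=n$ on, and $n+1$ functions suffice to test the inf-max property. Both numbers are sharp. Under the continuity assumption, two functions suffice to test the exact conjugate and subdifferential formulas.

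**Key words:** *convex minimax problems, duality gap, derived sets, facial reduction*

**Mathematics Subject Classification:** *90C25; 90C47, 49N15, 46N10*

## 1 Introduction

The objective of a convex minimax problem can usually be split into pieces in many ways. The primal problem is unaffected by this choice, but a Lagrangian dual is built from the pieces. In this paper we determine how much duality is guaranteed by the objective and the number of pieces alone.

Let $X$ be a Hausdorff locally convex space and $\Gamma(X)$ the set of proper lower semicontinuous convex functions on $X$. Let $C\subset X$ be closed and convex, with indicator function $\mathrm i_C$, and let $g\in\Gamma(X)$ satisfy $\operatorname{dom}g\subset C$. We consider
$$(P)\quad \inf_x g(x),\ \text{ s.t. } x\in C.$$
A *representation* of $g$ is a non-empty family $(h_t)_{t\in T}\subset\Gamma(X)$ such that $g=\mathrm i_C+\sup_{t\in T}h_t$. It is an *$m$-representation* if $|T|\le m$. Goberna, López and Volle [9] attach to each representation the modified Lagrangian dual
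$$(D)\quad \sup_\xi\ \inf_{x\in C}\sum_{t\in\operatorname{supp}\xi}\xi_th_t(x),\ \text{ s.t. }\xi\in S_T,$$
where $S_T$ is the set of finitely supported probability vectors on $T$. A function with zero weight is thus dropped together with its domain. The classical dual keeps all the domains, and for finite $T$ it has no gap [8]. The dual $(D)$ behaves differently.

**Example 1.1.** Let $X=C=\mathbb R^2$, $A=\mathbb R\times\mathbb R_+$ and $g=\mathrm i_A+\max(x_1,x_2)$, so that $\min(P)=0$. The representation $(x_1,\ x_2+\mathrm i_A)$ gives $\max(D)=0$, whereas $(x_1+\mathrm i_A,\ x_2)$ gives $\sup(D)=-\infty$. On the other hand, we shall see that no finite representation of $\mathrm i_A$ has a gap.

With $C$ fixed, we therefore set
$$\delta_m(g):=\inf\{\sup(D):\ (h_t)\text{ is an $m$-representation of }g\},$$
so that $\inf(P)=\delta_1(g)\ge\delta_2(g)\ge\cdots$. We ask for the value of $\delta_m(g)$, and for the functions $g$ such that $\inf(P)=\max(D)$ holds for all $m$-representations.

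For a given family, [9] characterizes this inf-max property by a closedness condition. It also proves $\min(P)=\sup(D)$ under local compactness and a recession condition, which fails for both objectives in Example 1.1. Later work treats multipliers with restricted supports [3, 4], limiting formulas for dual values [10], and subdifferential formulas in terms of the data [2], always for a given family. Closest to our question is the paper of Ernst and Volle [7]. For ordinary convex programs in $\mathbb R^n$, they characterize the objectives, and the feasible sets, that force a zero gap whatever the other data are. To our knowledge, neither $\delta_m(g)$ nor its dependence on $m$ has been studied.

Our main tool is a set of tangents of $g$ of the kind that appears in minimal dual representations [6], smallest convex extensions [5] and [11, Theorem 25.6]. The derivation that we apply to it is modelled on that of Cantor and Bendixson. In finite dimensions it is a form of facial reduction [1] (see also [12]).

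Section 2 contains a theorem of the alternative and settles two cases that need no continuity. Section 3 answers both questions when $g$ is finite and continuous at some point (Theorem 3.4, Corollaries 3.5 and 3.6). Section 4 gives a closed formula and the sharp numbers $n$ and $n+1$ in $\mathbb R^n$. Section 5 deals with conjugates and subdifferentials. Sections 2 and 3 together cover every $g$ in finite dimensions. In infinite dimensions we leave open the general case in which $C\subset\operatorname{aff}\operatorname{dom}g$ but $g$, restricted to the closed affine hull of $C$, is continuous at no point of its domain.

## 2 Negligible Functions

Replacing $h_t$ by $h_t+\mathrm i_C$ does not change $(D)$. So we assume from now on that $\operatorname{dom}h_t\subset C$ and $g=\sup_th_t$. Sums $\sum\xi_th_t$ run over $\operatorname{supp}\xi$.

A *certificate* for $(h_t)$ is a vector $\xi\in S_T$ with $\sum\xi_th_t\ge0$. For $\alpha\in\mathbb R$, the family $(h_t-\alpha)$ has a certificate if $\alpha<\sup(D)$, and has none if $\alpha>\sup(D)$. For $\alpha=\inf(P)$ it has one exactly when $\inf(P)=\max(D)$.

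Let $\mathcal A$ be the space of continuous affine functions on $X$, with the topology of pointwise convergence. The closed convex set $E(f):=\{a\in\mathcal A:a\le f\}$ is a copy of $\operatorname{epi}f^*$. The perspective $\hat f(x,s):=sf(x/s)$ of a proper convex function $f$ is subadditive and positively homogeneous on $W:=X\times\,]0,+\infty[$.

**Definition 2.1.** Let $k\le f$ be proper convex functions. We say that $k$ is *negligible for* $f$, and write $k\prec f$, if for every $\varepsilon>0$ there is $w\in W$ with $\hat k(w)\le-1$ and $\hat f(w)\le\varepsilon$.

**Lemma 2.2.** *Let $k,k',f$ be proper convex functions with $k,k'\le f$.*

(a) *$k\not\prec f$ if and only if $k+Kf\ge0$ for some $K>0$. In particular, $f\prec f$ if and only if $f$ takes a negative value.*

(b) *If $k\prec f$ and $k'\prec f$, then $\max(k,k')\prec f$.*

(c) *For a real number $\alpha<\inf f$, one has $k-\alpha\prec f-\alpha$ if and only if $k$ is unbounded below on $[f\le\inf f+1]$.*

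*Proof.* (a) If $k+Kf\ge0$, no suitable $w$ exists for $\varepsilon<1/K$. If $k(x)+Kf(x)<0$, then $k(x)<0$, and $w=(x,1)/|k(x)|$ is suitable for $\varepsilon=1/K$.

(b) Let $w,w'$ be suitable for $k,k'$ and $\varepsilon\le1/2$. Then $2(w+w')$ is suitable for $\max(k,k')$ and $4\varepsilon$.

(c) If $k-\alpha\not\prec f-\alpha$, then (a) bounds $k$ from below on the sublevel set. Conversely, let $k\ge-c$ there, with $c\ge0$, and take $z$ with $f(z)\le\inf f+1/2$. For $x\in\operatorname{dom}f$ put $\lambda=1/(2f(x)-2\inf f+1)$. The point $(1-\lambda)z+\lambda x$ lies in the sublevel set, so convexity gives
$$k(x)\ge-(c+|k(z)|)\,(2f(x)-2\inf f+1).$$
Since $f-\alpha$ is bounded away from zero, $k-\alpha+K(f-\alpha)\ge0$ for large $K$. $\square$

**Lemma 2.3.** *A family of $m$ proper convex functions with proper maximum has no certificate if and only if it can be numbered so that*
$$h_j\prec H_j:=\max(h_j,\dots,h_m),\qquad j=1,\dots,m.\tag{2.1}$$

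*Proof.* Assume (2.1), and let $\xi$ be a certificate. With $j=\min\operatorname{supp}\xi$, Definition 2.1 gives $0\le-\xi_j+\varepsilon$ for every $\varepsilon>0$, which is absurd.

Now suppose that no $h_j$ is negligible for $H:=\max_jh_j$. By Lemma 2.2(a), $s:=\sum_jh_j$ satisfies $s+KH\ge0$ for some $K>0$. The convex functions $s+Kh_j$ are real-valued on $\operatorname{dom}H$, and their maximum is non-negative. By the Fan–Glicksberg–Hoffman theorem [8], some convex combination of them is non-negative on $\operatorname{dom}H$. Every $h_j$ has a positive coefficient in this combination, so it equals $+\infty$ elsewhere. Normalizing, we obtain a certificate.

Hence a family without a certificate has a member that is negligible for the maximum. Call it $h_1$, remove it, and repeat. $\square$

We shall use the two conditions

$(R)$ no $a\in E(g)$ is negligible for $g$;

$(R_0)$ $\mathbb R_+\operatorname{dom}g^*$ is a linear subspace.

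By Lemma 2.2(a), $(R)$ says that for each $a\in E(g)$ some negative multiple of $a$ belongs to $E(g)$. If $\inf g\in\mathbb R$, then $(R)$ fails for $g-\inf g$, because the constant $-1$ is negligible.

For $\alpha<\inf g$, condition $(R)$ for $g-\alpha$ is equivalent to $(R_0)$. One implication follows by taking slopes. For the other, let $a\in E(g-\alpha)$. By $(R_0)$, the function $a+K(g-\alpha)$ is bounded below for some $K>0$, and it becomes non-negative when $K$ is large.

In $\mathbb R^n$, $(R_0)$ says that the recession cone of $g$ is a linear subspace. This is the recession condition of [9, Theorem 2.4].

**Proposition 2.4.** (i) *If $(R)$ holds, every finite representation of $g$ has a certificate. If $(R_0)$ holds, then $\delta_m(g)=\inf(P)$ for all $m$.*

(ii) *Let $C\not\subset\operatorname{aff}\operatorname{dom}g$. If $(R)$ fails, some $2$-representation has no certificate. If $(R_0)$ fails, then $\delta_2(g)=-\infty$.*

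*Proof.* The assertions on $\delta_m$ are trivial if $\inf g=-\infty$. Otherwise they follow from the other assertions, applied to $g-\alpha$ with $\alpha<\inf g$.

(i) If there is no certificate, then $h_1\prec g$ by Lemma 2.3. Any member of $E(h_1)$ then violates $(R)$.

(ii) Take $b\in E(g)$ with $b\prec g$, and $v\in C\setminus\operatorname{aff}\operatorname{dom}g$. Put
$$h_1=\tfrac12(b+g),\qquad h_2=\mathrm i_C+\sup\{a\in E(g):a(v)\le-1\}.$$
Let $x\in\operatorname{dom}g$ and $\varepsilon>0$. The segment from $(x,g(x)-\varepsilon)$ to $(2x-v,\,2g(x)+1)$ misses $\operatorname{epi}g$. Strict separation yields $a\in E(g)$ with $a(x)>g(x)-\varepsilon$ and $a(2x-v)>2g(x)+1$. Consequently $a(v)=2a(x)-a(2x-v)<-1$.

Thus $h_2=g$ on $\operatorname{dom}g=\operatorname{dom}h_1$, and $(h_1,h_2)$ represents $g$. Since $h_1\prec g$ and $h_2(v)<0$, condition (2.1) holds. $\square$

## 3 The Inf-Max Property and the Worst Dual Value

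From now on, unless stated otherwise, we assume that
$$g\text{ is finite and continuous at some point }x_0.\tag{3.1}$$
Since everything takes place in $C$, one may first translate and replace $X$ by the closed affine hull of $C$.

Let $\Lambda\subset E(g)$ be the closure of the set of *extreme tangents*
$$g(x)+\langle x^*,\cdot-x\rangle,\qquad x\in\operatorname{int}\operatorname{dom}g,\quad x^*\text{ an extreme point of }\partial g(x).$$
For $\emptyset\ne Z\subset E(g)$, put $f_Z:=\mathrm i_C+\sup_{a\in Z}a$. We call a representation *compact* if $T$ is a compact Hausdorff space and $t\mapsto h_t(x)$ is upper semicontinuous for each $x$. Finite representations are compact.

**Lemma 3.1.** (a) *The function $\rho(a):=g(x_0)-a(x_0)$ has compact sublevel sets in $E(g)$.*

(b) *$f_\Lambda=g$ on $\operatorname{cl}\operatorname{dom}g$.*

(c) *Every compact representation satisfies $\Lambda\subset\bigcup_tE(h_t)$.*

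*Proof.* (a) Let $g\le g(x_0)+1$ on $x_0+V$, where $V$ is a neighborhood of $0$. If $a\in E(g)$ and $\rho(a)\le c$, then $\rho(a)\in[0,c]$ and the slope of $a$ is at most $1+c$ on $V$. The Alaoglu–Bourbaki theorem applies.

(b) At interior points of the domain, $\partial g(x)$ is non-empty and $w^*$-compact, so it has an extreme point. Hence $f_\Lambda=g$ at these points. Both functions belong to $\Gamma(X)$, so the equality passes to the closure along segments starting at $x_0$.

(c) The set $B=\bigcup_tE(h_t)$ is closed. Indeed, if $a_i\le h_{t_i}$ and $a_i\to a$, then $a\le h_t$ for any cluster point $t$ of the net $(t_i)$.

Each $h_t$ is continuous at each $x\in\operatorname{int}\operatorname{dom}g$. Therefore $\partial g(x)$ is the $w^*$-closed convex hull of $\bigcup\{\partial h_t(x):h_t(x)=g(x)\}$ [13, Theorem 2.4.18]. By Milman's theorem, its extreme points lie in the $w^*$-closure of this union. So $B$ contains the extreme tangents. $\square$

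Let $f\in\Gamma(X)$ satisfy $f\le g$ and $\operatorname{dom}f\subset C$. A set $Z\subset E(f)$ is *negligible for* $f$ if, for each $\varepsilon>0$, there is $w\in W$ with $\hat f(w)\le\varepsilon$ and $\hat a(w)\le-1$ for all $a\in Z$. This means that $Z=\emptyset$ or $f_Z\prec f$. Any such $w$ lies in the convex cone $W_C:=\{(x,s)\in W:x/s\in C\}$.

**Lemma 3.2.** *Let $f$ be as above and let $Z\subset E(f)$ be closed. If each point of $Z$ has a neighborhood $V$ such that $V\cap Z$ is negligible for $f$, then $Z$ is negligible for $f$.*

*Proof.* For $\eta>0$, the set $Z_\eta=\{a\in Z:a(x_0)\ge-1/\eta\}$ is compact, and hence negligible by Lemma 2.2(b). Choose $w'$ with $\hat f(w')\le\eta$ and $\hat a(w')\le-1$ on $Z_\eta$. Put $w=w'+\eta(x_0,1)$ and $c=1+|g(x_0)|$. Then $\hat f(w)\le c\eta$, and $\hat a(w)\le-1+c\eta$ both on $Z_\eta$ and on $Z\setminus Z_\eta$. Now use $2w$ with $\eta$ small. $\square$

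We define the *derived sets* of $g$, starting from $\Lambda_0:=\Lambda$ and $g_0:=g$, by
$$\Lambda_{j+1}:=\{a\in\Lambda_j:\ V\cap\Lambda_j\text{ is not negligible for }g_j\text{ for any neighborhood $V$ of }a\},$$
and $g_{j+1}:=f_{\Lambda_{j+1}}$ if $\Lambda_{j+1}\neq\emptyset$. Once a set is empty, so are the later ones. The sets $\Lambda_j$ are closed and decreasing. When $\Lambda_j\ne\emptyset$, Lemma 3.2 gives
$$\text{every closed subset of }\Lambda_j\setminus\Lambda_{j+1}\text{ is negligible for }g_j.\tag{3.2}$$
Since $g_j=\sup\Lambda_j$ on $\operatorname{dom}g_j$, it follows that
$$\Lambda_{j+1}\ne\emptyset\iff\Lambda_j\ne\emptyset\text{ and }g_j\ge0.\tag{3.3}$$

The layers $\Lambda_j\setminus\Lambda_{j+1}$ need not be closed, and their closures need not be negligible. The next lemma replaces them by the same number of closed sets.

**Lemma 3.3.** *Assume $\Lambda_{m-1}\ne\emptyset=\Lambda_m$, and let $0\le j<m$. Then $\Lambda_j$ is a union of closed, possibly empty, sets $Z_{j+1},\dots,Z_m$ such that $Z_{j+1}$ is negligible for $g_j$ and, for all $i\in\{j+1,\dots,m\}$ and $\varepsilon>0$, some $w\in W_C$ satisfies*
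$$\hat a(w)\le-1\ \text{ on }Z_i,\qquad\hat a(w)\le\varepsilon\ \text{ on }Z_i\cup\dots\cup Z_m.\tag{3.4}$$

*Proof.* We use downward induction on $j$. For $j=m-1$, take $Z_m=\Lambda_{m-1}$ and apply (3.2).

Let $Z'_{j+2},\dots,Z'_m$ be a cover of $\Lambda_{j+1}$ with the stated properties, and let $w_{ik}$ satisfy (3.4) for this cover, the index $i$ and $\varepsilon=1/k$. For each $l\in\{j+2,\dots,m\}$, arrange in a sequence $(u_{l\nu})_{\nu\ge1}$ the continuous functions
$$a\mapsto\hat a(w_{lk})+1,\qquad a\mapsto\hat a(w_{ik})-1/k\qquad(k\ge1,\ j+2\le i\le l).$$
All of them are non-positive on $Z'_l$. Hence the continuous functions
$$\theta_l:=\sum_{\nu\ge1}2^{-\nu}\min(1,u_{l\nu}^+),\qquad\theta:=\min_l\theta_l$$
satisfy $\theta=0$ on $\Lambda_{j+1}$. Define a closed cover of $\Lambda_j$ by
$$Z_{j+1}=\{a\in\Lambda_j:\theta(a)\ge2^{-\rho(a)}\},\qquad Z_l=\{a\in\Lambda_j:\theta_l(a)=\theta(a)\le2^{-\rho(a)}\}.$$
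The set $Z_{j+1}$ misses $\Lambda_{j+1}$, so it is negligible for $g_j$. This also gives (3.4) for $i=j+1$.

For $l\ge j+2$ we have two further properties.

(α) Each $u_{l\nu}$ is non-positive on $Z_l\cap\Lambda_{j+1}$, because $\theta_l=\theta=0$ there.

(β) Each $u_{l\nu}$ is bounded above on $Z_l$. Indeed, $u_{l\nu}<1$ on the part of $Z_l$ where $\rho>\nu$, and the remaining part is compact.

Fix $i\ge j+2$ and $k\ge4$. Put $w=w_{ik}$ and $Y=Z_i\cup\dots\cup Z_m$. By (β), there is $c\ge0$ with $\hat a(w)\le c$ on $Y$. By (α), the closed set
$$B=\{a\in Y:\hat a(w)\ge2/k\}\cup\{a\in Z_i:\hat a(w)\ge-1/2\}$$
misses $\Lambda_{j+1}$. By (3.2) and rescaling, there is $w'\in W_C$ with $\hat a(w')\le-c-1$ on $B$ and $\hat a(w')\le1/k$ on $\Lambda_j$.

Then $\hat a(w+w')$ is at most $-1$ on $B$, at most $-1/4$ on $Z_i\setminus B$, and at most $3/k$ on $Y\setminus B$. So $4(w+w')$ satisfies (3.4) with $\varepsilon=12/k$. $\square$

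We can now prove the main result.

**Theorem 3.4.** *Assume that (3.1) holds and $(R)$ fails. For every $m\ge1$, the following statements are equivalent:*

(i) *Every $m$-representation of $g$ has a certificate.*

(ii) *$\Lambda_m\ne\emptyset$.*

*Proof.* (ii)⇒(i). Suppose that a representation $h_1,\dots,h_m$, with repetitions if needed, has no certificate. Number it as in (2.1). We show that
$$\Lambda_j\subset\bigcup_{i>j}E(h_i),\qquad j=0,\dots,m.$$
For $j=0$ this is Lemma 3.1(c). Assume it for $j-1$, with $\Lambda_{j-1}\neq\emptyset$. Then $g_{j-1}\le H_j$, with equality when $j=1$. The open set $V=\mathcal A\setminus\bigcup_{i>j}E(h_i)$ satisfies $V\cap\Lambda_{j-1}\subset E(h_j)$. Since $h_j\prec H_j$, this intersection is negligible for $g_{j-1}$. Hence $V\cap\Lambda_j=\emptyset$, as required. For $j=m$ we get $\Lambda_m=\emptyset$.

(i)⇒(ii). Suppose $\Lambda_m=\emptyset$. We may take $m$ minimal. Let $Z_1,\dots,Z_m$ be the cover of $\Lambda$ given by Lemma 3.3, and choose $b\in E(g)$ with $b\prec g$. Put
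$$h_1=\mathrm i_{\operatorname{cl}\operatorname{dom}g}+\sup(\{b\}\cup Z_1),\qquad h_i=f_{Z_i}\quad(i\ge2,\ Z_i\ne\emptyset).$$
By Lemma 3.1(b), this is an $m$-representation of $g$. Lemma 2.2(b) gives $h_1\prec g$, and (3.4) gives the other relations in (2.1). So there is no certificate. $\square$

Since $(R)$ always fails for $g-\inf g$, we obtain at once:

**Corollary 3.5.** *Assume (3.1) and $\inf(P)\in\mathbb R$. Then $\inf(P)=\max(D)$ for every $m$-representation if and only if the $m$-th derived set of $g-\inf(P)$ is non-empty.*

For optimal values we use a version of the derivation that does not depend on a level. Put $\Lambda^{(0)}=\Lambda$ and $g^{(0)}=g$. If $\inf g^{(j)}>-\infty$, let $\Lambda^{(j+1)}$ consist of those $a\in\Lambda^{(j)}$ such that, for every neighborhood $V$ of $a$,
$$f_{V\cap\Lambda^{(j)}}\text{ is bounded below on }[g^{(j)}\le\inf g^{(j)}+1],$$
and put $g^{(j+1)}=f_{\Lambda^{(j+1)}}$. If $\inf g^{(j)}=-\infty$, leave the set and the function unchanged.

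Lemma 2.2(c) and induction show that, for $\alpha<\inf g^{(j)}$,
$$\text{the $i$-th derived set of }g-\alpha\text{ is }\Lambda^{(i)}-\alpha,\qquad i\le j+1.\tag{3.5}$$
By (3.3) these sets are non-empty, so the construction is well defined.

**Corollary 3.6.** *Assume that (3.1) holds and $(R_0)$ fails. Then*
$$\delta_m(g)=\inf g^{(m-1)}\quad\text{for every }m\ge1.$$

*Proof.* Put $\mu=\inf g^{(m-1)}$. For $\alpha<\mu$, formula (3.5) and Theorem 3.4 give $\delta_m(g)\ge\alpha$. Hence $\delta_m(g)\ge\mu$.

Suppose $\delta_m(g)>\mu$. The least $j$ with $\inf g^{(j)}=\mu$ satisfies $1\le j\le m-1$. Choose $\alpha$ with $\mu<\alpha<\min\{\delta_m(g),\inf g^{(j-1)}\}$. By (3.5) and (3.3), the $(j+1)$-th derived set of $g-\alpha$ is empty. Theorem 3.4 then yields an $m$-representation of $g$ with $\sup(D)\le\alpha$, a contradiction. $\square$

For the first objective in Example 1.1, $\Lambda=\{x_1,x_2\}$ and $\Lambda^{(1)}=\{x_2\}$, so $\delta_2=-\infty$. For $\mathrm i_A$, all the derived sets equal $\{0\}$, so every finite representation has the inf-max property.

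The next example shows that, among real sequences, monotonicity is the only general restriction on $(\delta_m(g))$.

**Example 3.7.** Let $(\alpha_j)_{j\ge1}$ be a non-increasing real sequence. Take $X=C=\mathbb R\times\ell_2\times\ell_2$, with points $(y,x,z)$. Let $\beta(s)$ equal $+\infty$ for $s<0$, $(1-\sqrt s)^2$ on $[0,1]$, and $0$ for $s\ge1$. This convex function is $C^1$ on $]0,+\infty[$ and is the supremum of its tangents at those points. Put
$$l_{j1}=1+x_{j+1},\qquad l_{j2}=1+z_j,\qquad l_{j3}=y-\alpha_j-(1+z_j)/j,$$
$$k_{ji}=x_j+\alpha_j-j+\beta\circ l_{ji},\qquad F_j=\sup\{y,\ k_{\nu i}:\nu\ge j,\ i=1,2,3\}.$$
We claim that $g=F_1$ satisfies $\delta_m(g)=\alpha_m$ for all $m$.

First, $\inf F_j=\alpha_j$. Indeed, $y\ge\alpha_j$ on $\operatorname{dom}F_j$. For $y>\alpha_j$, one has $F_j(y,0,z)=y$ when $z_\nu=-1$ for $1/\nu>y-\alpha_j$ and $z_\nu=0$ otherwise.

Every point where $\inf_{j,i}l_{ji}>0$ is interior to $\operatorname{dom}g$. Near each interior point, $g$ is a finite maximum of $C^1$ functions, so (3.1) holds. Let $T_j$ be the set of tangents of $k_{j1},k_{j2},k_{j3}$. Given $0<s<1$, there is a point where $l_{ji}=s$ and all the other $l$'s are at least $1$. Increasing $x_j$ then makes $k_{ji}$ the only active function.

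The sets $\{y\},T_1,T_2,\dots$ are closed and disjoint. They form a locally finite family, as one sees by evaluating at a point of $\operatorname{dom}g$. So their union is $\Lambda$, and each of them is open in $\Lambda$.

On $[F_j\le\alpha_j+1]$, the coordinate $x_j$ is unbounded below, while $y$ and each $x_\nu,z_\nu$ with $\nu>j$ are bounded. Hence $(R_0)$ fails, the $j$-th step deletes exactly $T_j$, and $g^{(j)}=F_{j+1}$. Corollary 3.6 proves the claim.

## 4 The Finite-Dimensional Case

Let $X=\mathbb R^n$ with $n\ge1$. Assumption (3.1) now means that $\operatorname{int}\operatorname{dom}g\ne\emptyset$. By [11, Theorem 25.6], $\Lambda$ is the closure of the set of tangents of $g$ at its points of differentiability.

Put $N:=E(\mathrm i_C)$. For $0\le f\in\Gamma(X)$, the smallest face of $E(f)$ containing $0$ is
$$G(f)=\{a\in E(f):a+Kf\ge0\text{ for some }K>0\}.$$
It is closed and has $0$ in its relative interior.

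**Lemma 4.1.** *Let $f\in\Gamma(X)$ satisfy $f\le g$ and $\operatorname{dom}f\subset C$. Let $Z\subset E(f)$ be closed and non-empty.*

(a) *If $f\ge0$ and $Z\cap G(f)=\emptyset$, then $Z$ is negligible for $f$.*

(b) *If $\sup Z=f$ on $\operatorname{dom}f$, then $Z$ contains every extreme point of $E(f)$.*

(c) *$E(f_Z)=\operatorname{cl}\operatorname{co}Z+N$.*

*Proof.* (a) By Lemma 3.2, we may assume that $Z$ lies in a closed ball missing $G(f)$. Suppose $f_Z+Kf\ge0$. Since $\operatorname{co}Z$ is compact, the minimax theorem on $\operatorname{co}Z\times\operatorname{dom}f$ [13, Section 2.10] gives $b\in\operatorname{co}Z$ with $b+Kf\ge0$. Then $b\in G(f)$, a contradiction.

(b) Suppose that an extreme point $p$ is not in $Z$. Apply (a) to $g-p$, $f-p$ and $Z-p$. It shows that $f-p$ takes a negative value, which is false.

(c) The recession cones of both summands lie in that of $E(g)$, which is pointed by (3.1). So the sum is closed [11, Corollary 9.1.2]. It is convex and stable under subtraction of positive constants, and its supremum is $f_Z$. By biconjugation it equals $E(f_Z)$. $\square$

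**Lemma 4.2.** *Assume that $(R)$ fails and that no member of $\operatorname{co}\Lambda$ is non-negative on $C$. If $\Lambda_{j+1}\ne\emptyset$, then $1\le\dim G(g_j)\le n-j$.*

*Proof.* By (3.3), $g_0\ge\dots\ge g_j\ge0$. The faces $G_i=G(g_i)$ decrease, and Lemma 4.1(a) gives $\Lambda_{i+1}\subset G_i$. Since $(R)$ fails, $G_0$ is a proper face of $E(g)$, so $\dim G_0\le n$. Since $0\notin\Lambda$, Lemma 4.1(b) gives $\dim G_j\ge1$.

It remains to show that the dimension drops at each step. Suppose that $G_i$ and $G_{i+1}$ have the same linear span $L$. Put $Q=\operatorname{co}\Lambda_{i+1}+(N\cap L)\subset L$. By Lemma 4.1(c), each member of $G_{i+1}$ has the form $b+\nu$ with $b\in\operatorname{cl}\operatorname{co}\Lambda_{i+1}\subset L$ and $\nu\in N$. Necessarily $\nu\in L$, so $G_{i+1}\subset\operatorname{cl}Q$.

As $G_{i+1}$ is a neighborhood of $0$ in $L$ and $Q$ is convex, we get $0\in Q$. Thus some member of $\operatorname{co}\Lambda$ lies in $-N$, a contradiction. $\square$

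**Theorem 4.3.** *Let $X=\mathbb R^n$ and $\operatorname{int}\operatorname{dom}g\ne\emptyset$. If $(R)$ fails, the following statements are equivalent:*

(i) *Every compact representation of $g$ has a certificate.*

(ii) *Every $(n+1)$-representation of $g$ has a certificate.*

(iii) *Some $a\in\operatorname{co}\Lambda$ is non-negative on $C$.*

*If $(R_0)$ fails, then*
$$\delta_m(g)=\sup_{a\in\operatorname{co}\Lambda}\ \inf_Ca\qquad\text{for all }m\ge n,\tag{4.1}$$
*and this number is also the infimum of $\sup(D)$ over all compact representations.*

*Proof.* By Lemma 3.1(c), in any compact representation each $a\in\operatorname{co}\Lambda$ is majorized by some $\sum\xi_th_t$. This gives (iii)⇒(i), whether or not $(R)$ holds. The implication (i)⇒(ii) is trivial. If (ii) holds, then $\Lambda_{n+1}\ne\emptyset$ by Theorem 3.4, and Lemma 4.2 with $j=n$ forces (iii).

Let $\sigma$ be the right-hand side of (4.1). We have just seen that $\sigma\le\sup(D)$ for every compact representation. It remains to exclude $\sigma<\delta_n(g)$. After subtracting a constant, assume $\sigma<0<\mu:=\delta_n(g)$.

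By Corollary 3.6 and (3.5), $\inf g_{n-1}=\mu$. Lemma 4.2 gives $\dim G(g_{n-1})=1$. This face contains the constants not exceeding $\mu$, so it is exactly that half-line. The constant $\mu$ is therefore an extreme point of $E(g_{n-1})$. By Lemma 4.1(b) it belongs to $\Lambda$, contradicting $\sigma<0$. $\square$

**Corollary 4.4.** *Let $g\in\Gamma(\mathbb R^n)$ satisfy $\operatorname{dom}g\subset C$, with no continuity assumption. Then $\delta_m(g)=\delta_n(g)$ for all $m\ge n$. If $\inf(P)\in\mathbb R$ and the inf-max property holds for all $(n+1)$-representations, then it holds for all finite ones.*

*Proof.* If $\operatorname{aff}\operatorname{dom}g=\operatorname{aff}C$, apply Theorem 4.3 and Proposition 2.4(i) in this affine space. The case of a single point is trivial. Otherwise apply Proposition 2.4. For $n=1$, the domain is then a point and $(R_0)$ holds. $\square$

Neither number can be lowered.

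**Example 4.5.** Let $C=\mathbb R^n$, and put
$$T_j=\{rx_j-r^2x_{j+1}:r\ge1\}\quad(j<n),\qquad T_n=\{x_n\},$$
$$k_j=\sup T_j,\qquad F_j=\max(k_j,\dots,k_n).$$
For $j<n$, the function $k_j$ is differentiable where $x_{j+1}>0$, with tangents in $T_j$. If $r>1$, it is the only active function of $F_1$ at the point $x_1=\dots=x_j=2r$, $x_{j+1}=\dots=x_n=1$. Its tangent there is $rx_j-r^2x_{j+1}$. At $(1,\dots,1)$ only $k_n$ is active. So, both for $F_1$ and for $F_1+\mathrm i_{[x_1\ge0]}$, the set $\Lambda$ is the disjoint union of the closed sets $T_j$.

Let $j<n$. On $\operatorname{dom}F_j$ we have $x_{j+1},\dots,x_n\ge0$. We also have $x_n\le F_j$, and $x_i-x_{i+1}\le F_j$ for $j\le i<n$. Hence $0\le x_i\le nF_j$ for $i>j$, and no member of $T_i$ with $i>j$ is negligible for $F_j$. The set $T_j$ is negligible, as shown by $w=(-e_j,1)$, where $e_j$ is the $j$-th unit vector.

(a) Let $n\ge2$ and $g=F_1$. Then $g_j=F_{j+1}$ for $j<n$, and $\Lambda_{n-1}=T_n$. So *every* representation with fewer than $n$ functions satisfies $\min(P)=\max(D)=0$. But $(k_1,\dots,k_n)$ gives $\sup(D)=-\infty$: move along $-e_j$, where $j=\min\operatorname{supp}\xi$.

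(b) Let $g=F_1+\mathrm i_{[x_1\ge0]}$. Now $0\le x_i\le ng$ on $\operatorname{dom}g$ for every $i$, so $\Lambda_1=\Lambda$ and $g_j=F_j$ for $1\le j\le n$. Thus $\Lambda_n\ne\emptyset=\Lambda_{n+1}$. The inf-max property holds for all $n$-representations and fails for some $(n+1)$-representation.

## 5 Conjugate and Subdifferential Calculus

For a given representation, [9, Corollary 3.6 and Theorem 4.4] characterize by closedness conditions the formulas
$$g^*=\min_{\xi\in S_T}\Big(\sum\xi_th_t\Big)^*\tag{5.1}$$
and, at a point $x\in\operatorname{dom}g$,
$$\partial g(x)=\bigcup\Big\{\partial\Big(\sum\xi_th_t\Big)(x):\ \xi\in S_T,\ \sum\xi_th_t(x)=g(x)\Big\}.\tag{5.2}$$
Say that a representation *certifies* $p\in E(g)$ if $(h_t-p)$ has a certificate. Formula (5.1) means that every $p\in E(g)$ is certified. Formula (5.2) means the same for the face $\{p\in E(g):p(x)=g(x)\}$. When a whole face is involved, the hierarchy of Section 3 stops at $m=2$.

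**Theorem 5.1.** *Assume (3.1), and let $\Phi$ be a face of $E(g)$. The following statements are equivalent:*

(i) *Every finite representation certifies every $p\in\Phi$.*

(ii) *Every $2$-representation certifies every $p\in\Phi$.*

*If $X=\mathbb R^n$, they are also equivalent to $\Phi\subset\operatorname{co}\Lambda+N$.*

*Proof.* Assume (ii). Take a finite representation and $p\in\Phi$. Subtracting $p$, we may assume $p=0$, so that $g\ge0$. The set $S=\{t:h_t\not\prec g\}$ is non-empty by Lemma 2.2. Put $H=\max_{t\in S}h_t$. By Lemma 2.3, it suffices to prove that $h_t\not\prec H$ for all $t\in S$.

This is clear if $S=T$. Otherwise $k=\max_{t\notin S}h_t$ is negligible for $g$, and $(k,H)$ represents $g$. Fix $t\in S$ and $K>0$ with $h_t+Kg\ge0$. By (3.1) and Fenchel's duality theorem, there is $q\in\mathcal A$ with $-Kg\le q\le h_t$. Both $q$ and $-q/K$ belong to $E(g)$, so $-q/K\in\Phi$.

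By (ii), there is $\lambda\in[0,1]$ with
$$\lambda k+(1-\lambda)H\ge-q/K,$$
where a term with zero weight is omitted. If $\lambda>0$, then $\lambda k+(1-\lambda+1/K)g\ge0$, contradicting $k\prec g$. So $\lambda=0$, and $h_t+KH\ge0$. This proves (i). The converse is trivial.

Now let $X=\mathbb R^n$. The inclusion implies (i) by Lemma 3.1(c). Conversely, assume (i) and let $p\in\Phi$. Then $p'=p+\inf(g-p)$ belongs to $\Phi$, and $(R)$ fails for $g-p'$. Theorem 4.3 gives $p'\in\operatorname{co}\Lambda+N$. Since $p-p'\in N$, the same holds for $p$. $\square$

**Corollary 5.2.** *Assume (3.1). Each of the formulas (5.1) and (5.2) holds for all finite representations if and only if it holds for all $2$-representations. In $\mathbb R^n$ this happens, respectively, if and only if*
$$E(g)=\operatorname{co}\Lambda+N,\qquad\partial g(x)=\operatorname{co}\{\nabla a:a\in\Lambda,\ a(x)=g(x)\}+\partial\mathrm i_C(x).$$

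*Proof.* Apply Theorem 5.1 to the two faces above. For the last formula, let $p=\sum\lambda_ia_i+\nu$ with $a_i\in\Lambda$, $\nu\in N$, $\lambda_i>0$ and $\sum\lambda_i=1$. Then $p(x)=g(x)$ holds exactly when $a_i(x)=g(x)$ for all $i$ and $\nu(x)=0$. $\square$
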